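# Tight Query Bounds for Distribution-Free Learning of Every Matrix Family

Claude

*Autonomous unpublished manuscript*

## Abstract

In structured matrix learning, an unknown matrix $A$ is accessed through products $Ax$ and $A^Ty$, and the goal is to approximate it nearly as well as the best member of a given family. Query bounds are known for many specific families and for all finite ones. Amsel et al. (2025) asked whether this problem has a general theory, comparable to VC theory for supervised learning.

We give such a theory for the distribution-free form of the problem, in which error is measured under an arbitrary input distribution and an arbitrary Euclidean output norm. We define the *block dimension* of a matrix family, and prove that for every family and every fixed approximation factor above one, it equals the query complexity up to constant factors. The lower bound holds for adaptive learners, and the upper bound is attained by non-adaptive Gaussian queries. In particular, every family of pseudo-dimension $q$ can be learned in the ordinary Frobenius norm, with purely relative error $1+\epsilon$, from $O(\sqrt q\,\epsilon^{-2}\log(1/\epsilon))$ non-adaptive queries. This covers infinite nonlinear families such as butterfly matrices, products of sparse matrices and inverses of sparse matrices.

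## 1 Introduction

Many linear operators are easy to apply and expensive to write down. The Hessian of a neural network is one example, and the solution operator of a differential equation is another. To obtain a usable model of such an operator, one applies it to a few vectors and fits a structured matrix to the results. This is an agnostic learning problem, whose cost is the number of matrix-vector products, or *queries*.

Most of the literature treats one structure at a time, such as low rank [HMT11] or a fixed sparsity pattern [ACD+24]. Amsel et al. [AAC+25] began the study of general families. They showed that $\widetilde O(\sqrt{\log|\mathcal F|})$ adaptive queries give a constant factor approximation from any finite family $\mathcal F$. Pointing to the role of the VC-dimension and the pseudo-dimension in supervised learning, they asked for a general theory that characterizes the query complexity. Musco and Ramesh [MR26] nearly characterized it for fixed sparsity patterns, and again raised the case of general nonlinear families.

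The known bounds do not extend to such a theory. Cardinality and parameter counts can be far from the truth, since rank-one matrices have arbitrarily many parameters and are learned from $O(1)$ queries. Moreover, discretizing an infinite family fixes a scale in advance, so it yields additive error even for linear families.

**Our contribution.** We identify one parameter that determines the query complexity of every family, in the same distribution-free sense in which the VC-dimension determines sample complexity. Informally, it is the largest $k$ for which the family, after multiplication on the left and right by fixed matrices, has about as much local entropy as the space of all $k\times k$ matrices. Such a block is an evident obstacle to learning with $o(k)$ queries. We show that there is no other obstacle. No boundedness, convexity or algebraic structure is assumed.

## 2 Background and Main Results

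### 2.1 Learning from Matrix-Vector Products

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the operator norm. A best rank-$r$ approximation of $X$ is denoted $[X]_r$, and $\mathrm{tail}_r(X)=\|X-[X]_r\|$. A *Gaussian* vector or matrix has independent standard normal entries.

Let $\mathcal F\subset\mathbb R^{n\times d}$ have at least two members. The learner knows $\mathcal F$ and two *weight* matrices $P,Q$ of any compatible sizes. The error of $B$ on the target $A$ is $\|P(A-B)Q\|$. If an input $x$ has second moment matrix $QQ^T$, the squared error is $\mathbb E\|P(Ax-Bx)\|^2$. Thus $Q$ describes the input distribution, and $P$ describes the output norm. The *unweighted* problem has identity weights.

For $\gamma\geq1$, a *$\gamma$-learner* makes queries $x\mapsto Ax$ and $y\mapsto A^Ty$, and outputs $\hat X$ in the closure of $P\mathcal FQ=\{PBQ:B\in\mathcal F\}$. For every $A\in\mathbb R^{n\times d}$, it must satisfy with probability at least $2/3$
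$$\|PAQ-\hat X\|\leq\gamma\cdot\mathrm{OPT},\qquad \mathrm{OPT}=\inf_{B\in\mathcal F}\|P(A-B)Q\| .$$
The closure is taken so that the infimum is attained. The *distribution-free query complexity* $\mathrm{MV}_\gamma(\mathcal F)$ is the least $r$ such that every choice of weights admits a $\gamma$-learner with at most $r$ queries.

### 2.2 The Block Dimension

**Definition 2.1.** A *$k$-block* of $\mathcal F$ is a set $P\mathcal FQ\subset\mathbb R^{k\times k}$, where $P\in\mathbb R^{k\times n}$ and $Q\in\mathbb R^{d\times k}$. A subset of $\mathbb R^{k\times k}$ is *full* if it contains $2^{k^2}$ points whose largest pairwise distance is less than $512$ times their smallest pairwise distance. The *block dimension* $\mathrm{bdim}(\mathcal F)$ is the largest $k$ for which some $k$-block is full.

Volume comparisons show that $\mathbb R^{k\times k}$ is full and that $1\leq\mathrm{bdim}(\mathcal F)=O(\sqrt{nd})$. The dimension does not increase when $\mathcal F$ is replaced by $P\mathcal FQ$. Since the inequality in the definition is strict, it is also unchanged by taking closures.

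### 2.3 Our Main Results

All implicit constants in this paper are absolute.

**Theorem 2.2.** *There is an absolute constant $\gamma_0$ such that the following holds for every family $\mathcal F$, with $k=\mathrm{bdim}(\mathcal F)$. For all weights, there is a $\gamma_0$-learner that makes $O(k)$ non-adaptive queries and succeeds with probability at least $0.99$. Conversely, for every $\gamma\geq1$,*
$$\mathrm{MV}_\gamma(\mathcal F)=\Omega\big(k/\log(2\gamma)\big).$$

The approximation factor can then be brought arbitrarily close to one.

**Theorem 2.3.** *For all weights and every $\epsilon\in(0,1/2)$, there is a $(1+\epsilon)$-learner that makes $O(k\,\epsilon^{-2}\log(1/\epsilon))$ non-adaptive queries. Hence, for every fixed $\gamma>1$, the quantities $\mathrm{MV}_\gamma(\mathcal F)$ and $\mathrm{bdim}(\mathcal F)$ agree up to factors that depend only on $\gamma$.*

The following values, derived in Section 6, illustrate these bounds. The last three rows concern $n\times n$ matrices with unknown sparsity patterns.

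| Family | Block dimension |
|---|---|
| Finite | at most $\sqrt{\log_2\lvert\mathcal F\rvert}$ |
| Pseudo-dimension $q$, including linear spaces of dimension $q$ | $O(\sqrt q)$ |
| Rank at most $r$ | $\Theta(r)$ |
| Products of matrices with $s$ nonzeros in total | $O(\sqrt{s\log(sn)})$ |
| Inverses of matrices with $s$ nonzeros | $O(\sqrt{s\log n})$ |
| Rank $r$ plus $s$ nonzeros | $O(r+\sqrt{s\log n})$ |

**Remark 2.4 (on the unweighted problem).** For one fixed norm, the block dimension is only an upper bound, as the VC-dimension is for one fixed distribution. Diagonal matrices have block dimension $\Theta(\sqrt n)$, yet need only $O(1)$ queries in the unweighted problem [ACD+24]. We do not characterize the unweighted complexity of each individual family. However, suppose $\mu(\mathcal F)$ bounds the unweighted complexity of $2$-learning for all families, and does not increase on passing to a block. Any bound that is an increasing function of cardinality, rank, linear dimension or pseudo-dimension has this form. Lemma A.1, applied to a full block with identity weights, gives $\mu(\mathcal F)=\Omega(\mathrm{bdim}(\mathcal F))$. So ours is the best bound of this kind.

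**Remark 2.5 (on computation).** We count queries only. Our learners perform exact integration and search over $\mathcal F$, and we make no claim about their running time. The choices they make can be taken universally measurable by standard selection theorems.

### 2.4 Technical Overview

Suppose we have made $m-1$ Gaussian queries on each side, and wish to predict $u^TAv$ for fresh Gaussian vectors $u,v$. Append $u$ and $v$ to the query vectors, obtaining matrices $U,V$ with $m$ columns. The answers reveal every entry of $U^TAV$ except $u^TAv$. By rotation invariance, this amounts to seeing an $m\times m$ matrix up to a multiple of a random rank-one matrix. That matrix is close to an $m$-block of $\mathcal F$. Learning thus reduces to a leave-one-out problem in dimension $m^2$.

The main step solves this problem for every block that is not full. If the missing direction were too often ambiguous, we could chain the ambiguities into a walk of $\Theta(m^2)$ random rank-one steps that ends near the block. The endpoints of such walks are too spread out for a block of small local entropy to capture them. The resulting probability bound decays geometrically in the ratio of the step length to the noise level. We can therefore sum it over all scales, and this is why no additive error appears.

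**Proof roadmap.** Section 3 gives the reduction to a missing entry. Section 4 treats linear families as a warm-up. Section 5 proves the upper bound of Theorem 2.2, and Section 6 evaluates the dimension on examples. The lower bound is proved in Appendix A, and Theorem 2.3 in Appendix B.

### 2.5 Related Work

The closest work is [AAC+25], which concerns the unweighted problem. For finite families it gives factor $3+\epsilon$ from $\widetilde O(\sqrt{\log|\mathcal F|}/\epsilon^2)$ adaptive queries, and a nearly matching lower bound for particular families. A 2026 update reports an improvement of the factor to $1+\epsilon$. For linear families of dimension $q$, it gives error $(3+\epsilon)\mathrm{OPT}+\alpha\|A\|$ from $\widetilde O(\sqrt{q\log(1/\alpha)}/\epsilon^2)$ queries. It also asks whether adaptivity is needed, and conjectures that the additive term can be removed. Both questions are answered by special cases of Theorem 2.3. The characterization in [MR26] is for the unweighted norm and for sparsity patterns, and is incomparable to ours.

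Predicting a held-out label by orienting ambiguities is the one-inclusion method of [HLW94], extended to infinite label sets in [DS14]. Section 5.3 is a metric, multiscale form of that idea. Learning Boolean relations from entire random rows and columns is studied in higher-arity PAC theory, where learnability is characterized by the shattering of grids; see [CT25] and the references there. Local entropy as a statistical dimension goes back to Le Cam [LC73].

Our lower bound uses the Gaussian channel argument familiar from sparse recovery [PW11]. The refinement to $1+\epsilon$ uses two-sided low-rank sketches [CW09, TYUC17], and the idea of deflating before trace estimation from Hutch++ [MMMW21].

## 3 The Missing Entry Framework

A query to $PAQ$ costs one query to $A$. For the upper bounds we may therefore replace $A$ by $PAQ$, and $\mathcal F$ by the closure of $P\mathcal FQ$. So we assume that the problem is unweighted, that $\mathcal F$ is closed, and that no $m$-block with $m>k$ is full. Let $B^*\in\mathcal F$ attain OPT, and fix $\beta=10^{-5}$.

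**Definition 3.1.** A *completion rule* receives $a,b\in\mathbb R^m$ and a line in $\mathbb R^{m\times m}$ with direction $ab^T$, and returns a point on that line. A nonempty set $K\subset\mathbb R^{m\times m}$ is *$C$-completable* if some rule has the following property. For every $M\in\mathbb R^{m\times m}$, if $a,b$ are independent Gaussian vectors and $\hat M$ is the point returned on the line $M+\mathbb R\,ab^T$, then
$$\Pr\Big[\|\hat M-M\|\leq \frac Cm\,\mathrm{dist}(M,K)\Big]\geq1-\beta .$$

The rule may depend on $K$, but it is not told $\mathrm{dist}(M,K)$.

**Theorem 3.2.** *If every $m$-block of $\mathcal F$ is $C$-completable, then $2(m-1)$ non-adaptive Gaussian queries suffice to find $B_0\in\mathcal F$ with $\|A-B_0\|=O(C+1)\cdot\mathrm{OPT}$, with probability at least $0.99$.*

*Proof.* Query $A^TU_0$ and $AV_0$, where $U_0,V_0$ are Gaussian with $m-1$ columns. We first build a randomized predictor of $u^TAv$ that uses no further queries.

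Its random seed $\xi$ consists of Gaussian vectors $u\in\mathbb R^n$ and $v\in\mathbb R^d$, uniformly random orthogonal $m\times m$ matrices $O_1,O_2$, and chi variables $\chi_1,\chi_2$ with $m$ degrees of freedom, all independent. Set
$$U=[U_0,u]\,O_1^T,\qquad V=[V_0,v]\,O_2^T,\qquad a=\chi_1O_1e_m,\qquad b=\chi_2O_2e_m .$$
By rotation invariance, $U,V,a,b$ are independent and Gaussian. Let $M=U^TAV$ and $K=U^T\mathcal FV$.

The queries determine all entries of $O_1^TMO_2=[U_0,u]^TA[V_0,v]$ except the $(m,m)$ entry, which is $u^TAv$. Hence they determine the line $M+\mathbb R\,ab^T$. Apply the completion rule of $K$ to this line, and let $\hat y(\xi)$ be the $(m,m)$ entry of $O_1^T\hat MO_2$.

We have $\mathbb E\|U^T(A-B^*)V\|^2=m^2\mathrm{OPT}^2$ and $\mathbb E(u^T(A-B^*)v)^2=\mathrm{OPT}^2$. Also, $(M,K)$ is independent of $(a,b)$. By completability and two uses of Markov's inequality, with probability at least $1-3\beta$,
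$$|\hat y(\xi)-u^TB^*v|\leq(C+1)\,\mathrm{OPT}/\sqrt\beta . \tag{1}$$

Next we turn the predictor into a matrix. With the queries fixed, let $\varphi(B)$ be the least $x\geq0$ such that $\Pr_\xi[|\hat y(\xi)-u^TBv|>x]\leq1/40$. By Markov's inequality, $\varphi(B^*)$ is at most the right side of (1), except with probability $120\beta<0.01$ over the queries.

For any matrix $X$, the variable $u^TXv$ has second moment $\|X\|^2$ and fourth moment at most $9\|X\|^4$. The Paley–Zygmund inequality gives
$$\Pr\big[|u^TXv|\geq\|X\|/2\big]\geq1/16 . \tag{2}$$
Since $2/40<1/16$, it follows that $\|B-B'\|\leq2(\varphi(B)+\varphi(B'))$ for all $B,B'$. In particular the sublevel sets of $\varphi$ are bounded, and they are closed by Fatou's lemma. So $\varphi$ has a minimizer $B_0$ on $\mathcal F$, which we return. It satisfies $\|A-B_0\|\leq\mathrm{OPT}+4\varphi(B^*)$. ∎

## 4 Warm-up: Linear Families

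Every block of a linear family of dimension $q$ is a subspace of dimension at most $q$. Together with Theorem 3.2, the next lemma gives a constant factor learner with $O(\sqrt q)$ queries.

**Lemma 4.1.** *If $m$ exceeds an absolute constant, every subspace $K\subset\mathbb R^{m\times m}$ of dimension at most $\beta m^2/16$ is $O(1)$-completable.*

*Proof.* Return a point of the line nearest to $K$. Let $w=ab^T$, and let $\Pi$ be the orthogonal projection onto $K^\perp$. When $\Pi w\neq0$,
$$\hat M-M=-\frac{\langle\Pi M,w\rangle}{\|\Pi w\|^2}\,w .$$
The entries of $w$ are uncorrelated and have unit variance. Hence each of the following fails with probability at most $\beta/4$:
$$m^2/2\leq\|w\|^2\leq4m^2,\qquad \|w-\Pi w\|^2\leq m^2/4,\qquad |\langle\Pi M,w\rangle|\leq2\|\Pi M\|/\sqrt\beta .$$
When all three hold, $\|\hat M-M\|\leq16\,\mathrm{dist}(M,K)/(m\sqrt\beta)$. ∎

Distance to $K$ is not an adequate criterion for nonlinear sets. If $K$ consists of the matrices of rank at most one and $M=0$, the whole line lies in $K$. A good rule must prefer $0$, which is ambiguous in every direction, to the other points of the line, which are ambiguous in few directions. The next section constructs such preferences in general.

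## 5 Proof of the Upper Bound

By Theorem 3.2, the upper bound in Theorem 2.2 follows from the next statement, applied with a suitable $m=O(k)$ larger than $k$.

**Theorem 5.1.** *Let $m$ be a multiple of $4$ with $m\geq2/\beta$. Every nonempty $K\subset\mathbb R^{m\times m}$ that is not full is $O(1)$-completable.*

Fix such $m$ and $K$, and let $N=m^2/8$, which is an even integer. We use the hypothesis through the following covering property:
$$\text{for }R\geq r>0,\text{ a subset of }K\text{ of diameter}\leq R\text{ is covered by}\leq(256R/r)^N\text{ sets of diameter}\leq r. \tag{3}$$
Indeed, a maximal collection of points of the subset with pairwise distances above $R/512$ has fewer than $2^{m^2}$ members. So the subset splits into at most $2^{m^2}=256^N$ pieces of diameter at most $R/256$. Repeating this $\lceil\log_{256}(R/r)\rceil$ times gives (3).

We also use standard Gaussian estimates [DS01]. For an $i\times j$ Gaussian matrix $G$ with $i\geq j$ and for $x>0$, each of the following fails with probability at most $e^{-x^2/2}$:
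$$\|G\|_2\leq\sqrt i+\sqrt j+x,\qquad \sigma_{\min}(G)\geq\sqrt i-\sqrt j-x,\qquad \|G\|\leq\sqrt{ij}+x . \tag{4}$$

### 5.1 Anti-concentration of Two-Sided Sketches

**Lemma 5.2.** *Let $h$ be even, and let $X$ be a matrix with $\mathrm{tail}_{3h}(X)\geq\alpha>0$. Let $U,V$ be independent Gaussian matrices with $h$ columns. Then $U^TXV$ lies in any fixed ball of radius $r$ with probability at most $(3r/(h\alpha))^{h^2}$.*

*Proof.* Given $V$, the rows of $U^TXV$ are independent normal vectors with covariance $\Sigma=\sum_i\sigma_i^2v_iv_i^T$. Here $\sigma_1\geq\sigma_2\geq\cdots$ are the singular values of $X$, and the $v_i\in\mathbb R^h$ are independent Gaussian vectors. So the density of $U^TXV$ is at most $(2\pi)^{-h^2/2}\,\mathbb E\det(\Sigma)^{-h/2}$.

Group the indices by their residue modulo $3h$. In each group, the $\sigma_i^2$ sum to at least $\sum_{j\geq1}\sigma_{3hj}^2\geq\alpha^2/(3h)$. Form a random set $I$ by choosing one index from each group, with probability proportional to $\sigma_i^2$, and let $W_I=\sum_{i\in I}v_iv_i^T$. Then $\Sigma\succeq\frac{\alpha^2}{3h}\mathbb E_IW_I$. The function $\det(\cdot)^{-h/2}$ is decreasing and convex on positive definite matrices, so
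$$\mathbb E\det(\Sigma)^{-h/2}\leq(3h/\alpha^2)^{h^2/2}\;\mathbb E\det(W_I)^{-h/2}.$$

For fixed $I$, the Wishart determinant $\det W_I$ is a product of $h$ independent variables $\chi^2_\nu$, with $\nu=2h+1,\ldots,3h$. Each satisfies
$$\mathbb E(\chi^2_\nu)^{-h/2}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-h)}\leq h^{-h/2}.$$
The density is therefore at most $(3/(2\pi\alpha^2))^{h^2/2}$. A ball of radius $r$ in dimension $h^2$ has volume at most $(2\pi er^2/h^2)^{h^2/2}$. Multiplying these bounds and using $3e<9$ proves the lemma. ∎

### 5.2 Rank-One Walks

A *direction* is a pair $\omega=(a,b)$ of vectors in $\mathbb R^m$, and probabilities of sets of directions refer to the Gaussian measure. Call $\omega$ *regular* if $\|ab^T\|\leq2m$. By Chebyshev's inequality for $\|a\|^2+\|b\|^2$, a direction is irregular with probability at most $1/m$.

For an integer $\tau$, a *$\tau$-step* in a regular direction $\omega$ is a matrix $t\,ab^T$ with $2^\tau\leq|t|\leq2^{\tau+1}$. Irregular directions have no steps. For an integer $\ell$, let
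$$S_\ell=\{M:\mathrm{dist}(M,K)<2^\ell m^2\}.$$

**Lemma 5.3.** *There is an absolute constant $s_1$ such that the following holds whenever $s=\tau-\ell\geq s_1$. Fix any $M_0$, and draw independent directions $\omega_1,\ldots,\omega_N$. The probability that there exist $\tau$-steps in these directions whose sum takes $M_0$ into $S_\ell$ is less than $2^{-sN}$.*

*Proof.* By scaling, assume $\ell=0$, and put $L=2^s$. Suppose that the directions are regular and that $M_0+\sum_it_ia_ib_i^T\in S_0$, with $L\leq|t_i|\leq2L$. Round each $t_i$ to a neighboring integer, independently and without bias. The expected squared change in the sum is at most $N\cdot\frac14\cdot4m^2\leq m^4$. Thus some *integer* vector $t$ with $L\leq|t_i|\leq2L$ satisfies
$$\mathrm{dist}(M_0+X_t,K)<2m^2,\qquad\text{where } X_t=\sum_it_ia_ib_i^T . \tag{5}$$
There are at most $(4L)^N$ such integer vectors. We fix one and bound the probability of (5), no longer requiring regularity.

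Write $X_t=U^TDV$, where $D=\mathrm{diag}(t)$ and $U,V$ are the $N\times m$ Gaussian matrices with rows $a_i^T$ and $b_i^T$. Since $\mathrm{tail}_{3m}(D)\geq L\sqrt{N-3m}\geq Lm/4$, Lemma 5.2 shows that $X_t$ lies in any fixed ball of radius $3m^2$ with probability at most $(36/L)^{8N}$.

To bound the number of relevant balls, let the columns of $O$ be an orthonormal basis of the row space of $U^TD$. Then $X_t=(U^TDO)(O^TV)$, and given $U$, the matrix $O^TV$ is an $m\times m$ Gaussian matrix. By (4) with $x=m\sqrt L$, except with probability $2e^{-4LN}$,
$$\|X_t\|\leq\|U\|_2\,\|D\|_2\,\|O^TV\|\leq3m\sqrt L\cdot2L\cdot2m\sqrt L=12L^2m^2 .$$
In that case, only points of $K$ within $14L^2m^2$ of $M_0$ can witness (5). By (3), these points are covered by at most $(7168L^2)^N$ sets of diameter $m^2$. So (5) forces $X_t$ into one of that many fixed balls of radius $3m^2$.

Altogether, the probability in the lemma is at most
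$$(4L)^N\Big((7168L^2)^N(36/L)^{8N}+2e^{-4LN}\Big)=\big(O(L^{-5})\big)^N ,$$
which is below $L^{-N}$ once $L$ exceeds an absolute constant. ∎

### 5.3 Resolving Ambiguities

We now charge each step that has an endpoint in $S_\ell$ to one of its two endpoints, so that no matrix is charged in many directions.

**Lemma 5.4.** *Let $s=\tau-\ell\geq s_1$. There are sets of directions $E^-_{\ell,\tau}(M)$ for $M\in S_\ell$, and $E^+_{\ell,\tau}(M')$ for $M'\in\mathbb R^{m\times m}$, each of probability at most $2^{-s}$, with the following property. If $M\in S_\ell$ and $M'-M$ is a $\tau$-step in direction $\omega$, then $\omega\in E^-_{\ell,\tau}(M)\cup E^+_{\ell,\tau}(M')$.*

*Proof.* For an open set $Z$, let $H(M,Z)$ be the set of directions in which some $\tau$-step takes $M$ into $Z$. Let $\Gamma(Z)=\{M:\Pr[H(M,Z)]>2^{-s}\}$, which is open by Fatou's lemma. Define
$$Z_0=S_\ell,\qquad Y_j=\Gamma(Z_j),\qquad Z_{j+1}=S_\ell\cap\Gamma(Y_j).$$

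Let $p_j(M)$ be the probability that $j$ independent directions admit $\tau$-steps whose sum takes $M$ into $S_\ell$. If $p_j\geq x$ on $Z$, then conditioning on the first direction shows that $p_{j+1}\geq2^{-s}x$ on $\Gamma(Z)$. Hence $p_{2j}\geq2^{-2sj}$ on $Z_j$. By Lemma 5.3, $Z_{N/2}$ is empty, and therefore so is $Y_{N/2}$.

For $M\in S_\ell$, let $j\geq0$ be least with $M\notin Z_{j+1}$, and set $E^-_{\ell,\tau}(M)=H(M,Y_j)$. For any $M'$, let $i\geq0$ be least with $M'\notin Y_i$, and set $E^+_{\ell,\tau}(M')=H(M',Z_i)$. Both sets have probability at most $2^{-s}$, by the definition of $\Gamma$.

Suppose that $M'-M$ is a $\tau$-step in direction $\omega$. Then so is $M-M'$. If $i\leq j$, then $M\in Z_i$, so $\omega\in E^+_{\ell,\tau}(M')$. If $i>j$, then $M'\in Y_j$, so $\omega\in E^-_{\ell,\tau}(M)$. ∎

*Proof of Theorem 5.1.* Fix an integer constant $s_0\geq s_1$ with $6\cdot2^{-s_0}\leq\beta/2$. Call a pair $(M,\ell)$ with $M\in S_\ell$ *safe* for $\omega$ if $\omega$ is regular and, for all $\tau\geq\ell+s_0$ and all $\ell'\leq\ell$,
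$$\omega\notin E^-_{\ell,\tau}(M)\qquad\text{and}\qquad\omega\notin E^+_{\ell',\tau}(M).$$
A fixed pair fails to be safe with probability at most
$$\frac1m+\sum_{s\geq s_0}2^{-s}+\sum_{s\geq s_0}\sum_{i\geq0}2^{-s-i}=\frac1m+6\cdot2^{-s_0}\leq\beta .$$

Fix a direction $\omega=(a,b)$ and a line parallel to $ab^T$. To each safe pair $(M,\ell)$ with $M$ on the line, associate the segment $\{M+t\,ab^T:|t|\leq2^{\ell+s_0}\}$.

We claim that any two of these segments intersect. Let $(M_1,\ell_1)$ and $(M_2,\ell_2)$ be safe, with $\ell_1\leq\ell_2$ and $M_2-M_1=t\,ab^T$. If $|t|\geq2^{\ell_2+s_0}$, then this difference is a $\tau$-step for some $\tau\geq\ell_2+s_0$. Lemma 5.4 places $\omega$ in $E^-_{\ell_1,\tau}(M_1)\cup E^+_{\ell_1,\tau}(M_2)$, contradicting safety. So $M_1$ lies in both segments.

Pairwise intersecting compact segments of a line have a common point. The completion rule returns the first common point in the direction $ab^T$. If there is no safe pair, it returns the point of least norm on the line. This rule depends only on $K$, $\omega$ and the line.

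Now fix $M$. For every $\ell$ with $M\in S_\ell$, the pair $(M,\ell)$ is safe with probability at least $1-\beta$, and then $\|\hat M-M\|\leq2^{\ell+s_0}\cdot2m$. If $\mathrm{dist}(M,K)>0$, the least such $\ell$ has $2^\ell m^2\leq2\,\mathrm{dist}(M,K)$, and the bound becomes
$$\|\hat M-M\|\leq2^{s_0+2}\,\mathrm{dist}(M,K)/m .$$
If $\mathrm{dist}(M,K)=0$, letting $\ell\to-\infty$ gives $\Pr[\hat M=M]\geq1-\beta$. ∎

## 6 The Block Dimension of Specific Families

For finite families, $\mathrm{bdim}(\mathcal F)\leq\sqrt{\log_2|\mathcal F|}$ by definition. For infinite ones we use the pseudo-dimension $\mathrm{pdim}(\mathcal F)$, which is the VC-dimension of the sets $\{(u,v,t):u^TBv>t\}$ for $B\in\mathcal F$. It does not increase on passing to a block, and it is at most $q$ for a linear space of dimension $q$.

**Lemma 6.1.** *If a full subset of $\mathbb R^{k\times k}$ is a union of $J$ sets of pseudo-dimension at most $q$, where $q\geq1$, then $k^2=O(q+\log J)$. In particular, $\mathrm{bdim}(\mathcal F)=O(\sqrt{\mathrm{pdim}(\mathcal F)})$.*

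*Proof.* After scaling, one of the $J$ sets contains at least $2^{k^2}/J$ points $X_i$ with pairwise distances in $[1,512]$. Draw Gaussian $a,b$ and a uniform $t\in[-4096,4096]$, and consider the events $a^T(X_i-X_1)b>t$. They form a class of VC-dimension at most $q$.

Fix $i\neq j$. By (2) and Chebyshev's inequality, with probability at least $1/32$ the numbers $a^T(X_i-X_1)b$ and $a^T(X_j-X_1)b$ lie in $[-4096,4096]$ and differ by at least $1/2$. So the two events differ with probability at least $\delta=2^{-19}$. Haussler's theorem [Hau95] states that a class of VC-dimension at most $q$ contains at most $e(q+1)(2e/\delta)^q$ events that pairwise differ with probability at least $\delta$. Hence $2^{k^2}/J\leq2^{O(q)}$. ∎

To bound the pseudo-dimension we use the theorem of Goldberg and Jerrum [GJ95], in the form given by Bartlett, Indyk and Wagner [BIW22, Theorem 3.3]. Suppose a function class has $p$ real parameters. Suppose also that, for each input and threshold, the comparison of the function value with the threshold can be decided by arithmetic operations and sign tests, where all intermediate values have degree at most $\Delta\geq2$ in the parameters and at most $T$ distinct rational functions are tested. Then the pseudo-dimension is $O(p\log(\Delta T))$.

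In particular, if the entries of $B(\theta)$, $\theta\in\mathbb R^p$, are ratios of polynomials of degree at most $\Delta$ with a common denominator, the family has pseudo-dimension $O(p\log\Delta)$. Below, matrices are $n\times n$, with $n\geq2$, $r\leq n$ and $s\leq n^2$.

**Products of sparse matrices.** Consider products of at most $s$ matrices with at most $s$ nonzeros in total. There are $(sn)^{O(s)}$ patterns, each with $s$ parameters and degree at most $s$. So the block dimension is $O(\sqrt{s\log(sn)})$. It is at least $\lfloor\sqrt s\rfloor$, since a submatrix of that order can be arbitrary. Butterfly matrices are products with $s=O(n\log n)$, so $O(\sqrt n\log n)$ non-adaptive queries learn them to any fixed relative error, even if their row and column orderings are unknown.

**Inverses of sparse matrices.** These model the solution operators of discretized differential equations. By Cramer's rule, each of at most $n^{2s}$ patterns gives a family with $s$ parameters and degree at most $n$. The block dimension is therefore $O(\sqrt{s\log n})$.

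**Low rank plus sparse.** A $k$-block of this family is contained in a union of at most $n^{2s}$ families, each with $2rk+s$ parameters and degree two. If the block is full, Lemma 6.1 gives $k^2=O(rk+s\log n)$, so $k=O(r+\sqrt{s\log n})$. For $s=0$ this is tight, as an $r\times r$ submatrix can be arbitrary.

**Diagonal matrices.** Let $h=\lfloor\sqrt n\rfloor$, and label $h^2$ diagonal positions by pairs $(i,j)$. Let column $(i,j)$ of $P$ be $e_i$, let row $(i,j)$ of $Q$ be $e_j^T$, and set all other entries to zero. The resulting block is all of $\mathbb R^{h\times h}$. With Lemma 6.1, this shows that the block dimension is $\Theta(\sqrt n)$.

## Appendix A: Proof of the Lower Bound

**Lemma A.1.** *Suppose an $h$-block $P\mathcal FQ$ contains $J\geq2$ points whose largest pairwise distance is at most $\Lambda$ times the smallest. If there is a possibly adaptive $\gamma$-learner for the weights $P,Q$ with at most $r\geq1$ queries, then*
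$$\ln J\leq2\ln2+rh\,\ln\!\big(1+289\,\Lambda^2\gamma^2h/r\big).$$

*Proof.* Rescale $P$ so that the points $X_1,\ldots,X_J$ have pairwise distances in $[1,\Lambda]$. Draw a uniform index $I$ and an $h\times h$ Gaussian matrix $G$. With $\dagger$ denoting the pseudo-inverse, set
$$\sigma=\frac1{17\gamma h},\qquad Y=X_I+\sigma G,\qquad A=P^\dagger YQ^\dagger .$$
Since $X_I\in P\mathcal FQ$, we have $PAQ=X_I+\sigma PP^\dagger GQ^\dagger Q$. Hence $\mathrm{OPT}\leq\|PAQ-X_I\|\leq\sigma\|G\|$.

With probability at least $15/16$ we have $\|G\|\leq4h$. If the learner also succeeds, its output is within $4(\gamma+1)\sigma h<1/2$ of $X_I$. So $I$ can be recovered from the answers and the learner's random seed with probability above $1/2$.

Condition on the seed. Each query to $A$ is determined by $h$ linear measurements of $Y$. By Gram–Schmidt, and by adding measurements if necessary, we may assume that the learner observes $\langle Y,W_i\rangle$ for adaptively chosen orthonormal matrices $W_1,\ldots,W_\nu$, where $\nu=\min(rh,h^2)$. Given $I$ and the earlier observations, $\langle G,W_i\rangle$ is standard normal.

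Subtract the known value $\langle X_1,W_i\rangle$ from the $i$th observation. Since the normal distribution maximizes entropy for a given second moment, the conditional information this observation carries about $I$ is at most
$$\tfrac12\ln\big(1+\mathbb E\langle X_I-X_1,W_i\rangle^2/\sigma^2\big).$$
By Bessel's inequality, $\sum_i\langle X_I-X_1,W_i\rangle^2\leq\Lambda^2$. By concavity, the total information is at most $\frac\nu2\ln(1+\Lambda^2/(\nu\sigma^2))$. This expression increases with $\nu$, so we may replace $\nu$ by $rh$. Fano's inequality bounds $\ln J$ by $2\ln2$ plus twice the information, which proves the lemma. ∎

To deduce the lower bound of Theorem 2.2, let $r=\mathrm{MV}_\gamma(\mathcal F)$. We have $r\geq1$, since members of $\mathcal F$ must be recovered exactly under identity weights. This settles the case $k=1$. For $k\geq2$, apply Lemma A.1 to a full $k$-block, with $J=2^{k^2}$ and $\Lambda=512$. Writing $x=k/r$, we get $\frac{\ln2}{2}x\leq\ln(1+O(\gamma^2x))$. Therefore $x=O(\log(2\gamma))$. ∎

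## Appendix B: Proof of Theorem 2.3

We keep the conventions of Section 3.

### B.1 Local Structure of the Family

Comparing our upper and lower bounds shows that every bounded part of $\mathcal F$ has a small net, up to low-rank corrections.

**Lemma B.1.** *For $\alpha\in(0,1/2)$ there is an even $h=O(k\log(1/\alpha))$ with the following property. Every nonempty $\mathcal T\subset\mathcal F$ of diameter at most $\Delta$ has a subset $\mathcal N$ of size at most $2^{h^2}$, such that each $B\in\mathcal T$ has a representative $\bar B\in\mathcal N$ with $\mathrm{tail}_{3h}(B-\bar B)\leq\alpha\Delta$.*

*Proof.* If the property fails for $h$, greedy selection gives $J=2^{h^2}$ members $B_i\in\mathcal T$ with $\mathrm{tail}_{3h}(B_i-B_j)>\alpha\Delta$ for all $i\neq j$. Let $X_i=U^TB_iV$, where $U,V$ are Gaussian with $h$ columns.

By Lemma 5.2, a given pair of the $X_i$ is within distance $h\alpha\Delta/12$ with probability at most $4^{-h^2}$. So with probability at least $1/2$, no pair is. With probability at least $3/4$, the average of $\|X_i-X_1\|^2$ is at most $4h^2\Delta^2$, and then at least half of the $X_i$ are within $3h\Delta$ of $X_1$. Thus some $h$-block contains $J/2$ points with distance ratio at most $72/\alpha$.

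By Theorem 2.2, the weights of this block admit a $\gamma_0$-learner with at most $r=\Theta(k)$ queries. Lemma A.1 gives
$$(h^2-3)\ln2\leq rh\ln\!\big(1+O(h/(\alpha^2r))\big).$$
This is false when $h$ is a sufficiently large constant multiple of $k\log(1/\alpha)$. ∎

### B.2 Deflation

The next lemma is a standard property of two-sided sketches [CW09, HMT11, TYUC17]. We prove the form that we need.

**Lemma B.2.** *If $m$ exceeds an absolute constant, then $20m$ non-adaptive Gaussian queries to a matrix $R$ determine $\hat R$ with $\|R-\hat R\|_2=O(\|R\|/\sqrt m)$, with probability at least $0.99$.*

*Proof.* Query $RV$ and $R^TU$, where $V$ has $4m$ columns and $U$ has $16m$ columns. Let the columns of $O$ be an orthonormal basis of the range of $RV$, and set $\hat R=O(U^TO)^\dagger U^TR$.

We use (4), Markov's inequality, and the bound $\mathbb E\|XG\|_2\leq\|X\|+\sqrt j\,\|X\|_2$ for Gaussian $G$ with $j$ columns [HMT11, Proposition 10.1]. Constants are chosen so that each of the four random estimates below fails with probability at most $1/400$.

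Let $T=R-[R]_m$, so that $\|T\|_2\leq\|R\|/\sqrt m$. Let the columns of $W$ be an orthonormal basis of the row space of $[R]_m$. Then $\sigma_{\min}(V^TW)\geq\sqrt m/2$ and $\|TV\|_2=O(\|R\|)$. For $Z=(W^TV)^\dagger W^T$, we have $RVZ=[R]_m+TVZ$. Hence $H=(I-OO^T)R$ satisfies
$$\|H\|_2\leq\|R-RVZ\|_2=\|T-TVZ\|_2=O(\|R\|/\sqrt m).$$
Given $V$, we also have $\sigma_{\min}(U^TO)\geq\sqrt m$ and $\|U^TH\|_2=O(\|R\|)$. The lemma follows from the identity $R-\hat R=H-O(U^TO)^\dagger U^TH$. ∎

### B.3 The Refinement

Let $\alpha=c\epsilon$ for a small absolute constant $c$. Take $h$ from Lemma B.1, and let $m=\lceil h/\alpha^2\rceil$. Run the learner of Theorem 2.2 to obtain $B_0$, and put $R=A-B_0$ and $\rho=\|R\|$. With probability at least $0.99$, we have $\mathrm{OPT}\leq\rho\leq\gamma_0\mathrm{OPT}$.

A query to $R$ is simulated by the same query to $A$. All query vectors below are fresh and Gaussian, so they can be issued together with those that produce $B_0$.

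**Localization.** Let $\hat\rho=\|RG_0\|/\sqrt m$, where $G_0$ has $m$ columns. By Chebyshev's inequality, $\rho/2\leq\hat\rho\leq2\rho$ with probability at least $0.99$. If $\hat\rho=0$, return $B_0$. Otherwise let
$$\mathcal T=\{B\in\mathcal F:\|B-B_0\|\leq4\hat\rho\},\qquad\Delta=8\hat\rho\leq16\rho .$$
Then $B^*\in\mathcal T$, since $\|B^*-B_0\|\leq2\rho$.

Take $\mathcal N$ from Lemma B.1. For $B\in\mathcal T$ with representative $\bar B$, write $B-B_0=D_{\bar B}+L_B+S_B$, where
$$D_{\bar B}=(\bar B-B_0)-[\bar B-B_0]_h,\qquad L_B=[\bar B-B_0]_h+[B-\bar B]_{3h},$$
and $S_B$ is the remainder. These matrices satisfy
$$\|D_{\bar B}\|\leq\Delta,\quad\|D_{\bar B}\|_2\leq\Delta/\sqrt h,\quad\mathrm{rank}(L_B)\leq4h,\quad\|L_B\|\leq2\Delta,\quad\|S_B\|\leq\alpha\Delta .$$

**Estimation.** Compute $\hat R$ by Lemma B.2 and let $E=R-\hat R$, so that $\|E\|_2\leq\kappa=O(\rho/\sqrt m)$. Obtain $EG$ for a fresh $G$ with $m$ columns, and define $z_{\bar B}=\langle EG,D_{\bar B}G\rangle/m$ for $\bar B\in\mathcal N$.

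This is a Gaussian quadratic form with mean $\langle E,D_{\bar B}\rangle$. Its matrix consists of $m$ diagonal blocks $E^TD_{\bar B}/m$, so it has Frobenius norm at most $\kappa\Delta/\sqrt m$ and operator norm at most $\kappa\Delta/(m\sqrt h)$. The Hanson–Wright inequality [RV13] states that a Gaussian quadratic form with matrix $S$ deviates from its mean by $O(\sqrt t\,\|S\|+t\,\|S\|_2)$, except with probability $2e^{-t}$. Take $t=h^2+6$ and a union bound over $\mathcal N$. Since $h\leq m$, with probability at least $0.99$ every $\bar B\in\mathcal N$ satisfies
$$|z_{\bar B}-\langle E,D_{\bar B}\rangle|=O\big(\kappa\Delta\,(h/\sqrt m+h^{3/2}/m)\big)=O(\kappa\Delta\sqrt h)=O(\alpha\rho^2).$$

Define $f(B)=\langle\hat R,D_{\bar B}+L_B\rangle+z_{\bar B}$, which the learner can evaluate. Then
$$\langle R,B-B_0\rangle-f(B)=\big(\langle E,D_{\bar B}\rangle-z_{\bar B}\big)+\langle E,L_B\rangle+\langle R,S_B\rangle .$$
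The second term has absolute value at most $\kappa\sqrt{4h}\cdot2\Delta$, and the third at most $\rho\alpha\Delta$. So the difference is $O(\alpha\rho^2)$, simultaneously for all $B\in\mathcal T$.

**Selection.** Return $\hat B\in\mathcal T$ that minimizes $\|B-B_0\|^2-2f(B)$ to within $\alpha\hat\rho^2$. Since
$$\|A-B\|^2=\rho^2+\|B-B_0\|^2-2\langle R,B-B_0\rangle,$$
we obtain
$$\|A-\hat B\|^2\leq\mathrm{OPT}^2+O(\alpha\rho^2)\leq\big(1+O(\alpha\gamma_0^2)\big)\mathrm{OPT}^2 .$$
For small enough $c$, this is at most $(1+\epsilon)^2\mathrm{OPT}^2$. The total failure probability is at most $0.04$, and the number of queries is $O(k+m)=O(k\,\epsilon^{-2}\log(1/\epsilon))$. ∎
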